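# A Learning Theory of Cause-Effect Inference without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a cause-effect classifier can be trained without causal labels. The learner receives samples $S_1,\dots,S_n$, each drawn from its own pair of variables with its own hidden causal direction. The pairs come from finitely many unknown domains. Within each domain, the distribution of the cause and the mechanism are drawn independently, and no functional form is imposed on either. Under three regularity conditions on the unlabeled data, we prove that the law of the unlabeled distributions determines the law of the labeled ones. Two learning rules follow. First, orienting all the pairs so as to minimize a kernel dependence criterion is Bayes consistent. Second, fitting a smooth, well-specified simulator to unlabeled samples of bounded size gives excess risk $O(n^{-1/2})$. Counterexamples show that none of the three conditions can be dropped. Finally, we extend the theory to collections in which every sample has its own causal graph.

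## 1. Introduction

Lopez-Paz et al. (2015) treat cause-effect inference as supervised learning. A *Mother distribution* $M$ generates a joint distribution $p$ of two variables, together with a label $l$ that says which one is the cause. The learner sees samples from many such distributions, and learns to predict their labels. The appeal of this program is that the asymmetries between cause and effect are found in data rather than postulated.

The obstacle is that causal labels are rarely available. The real benchmark in that work has 82 pairs, so its classifier is trained on a simulator, tuned until its output resembles the *unlabeled* real pairs. No theorem supports this step. In ordinary classification none could, since two distributions can have the same inputs and opposite labels. This raises a basic question: can one learn from real data how causes differ from effects, when nobody supplies the answers?

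We prove that one can. Our causal assumption is the independence of cause and mechanism (Janzing & Schölkopf, 2010), read as a property of $M$. Under it, and under regularity conditions that treat the two variables symmetrically, the unlabeled marginal of $M$ determines $M$. A single pair may remain ambiguous, so the Bayes risk can be positive. However, whatever accuracy is attainable from unlimited labeled pairs is also attainable from unlimited unlabeled ones.

### 1.1 Prior Art

Classical methods orient one pair at a time by restricting the mechanism, for instance to additive noise (Shimizu et al., 2006; Hoyer et al., 2009). Supervised methods (Lopez-Paz et al., 2015; Lorch et al., 2022) move the restriction into the training distribution. Montagna et al. (2024) document their failure on model classes unseen in training, and Deng et al. (2026) respond by adapting the training to the test data. We know of no guarantee that fitting unlabeled data recovers the right labels.

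The closest work studies collections that share *one* causal graph. Huang et al. (2020) orient an edge by measuring the dependence, across environments, between kernel embeddings of marginals and conditionals. Our criterion adapts that idea. Guo et al. (2023) and Reizinger et al. (2024) identify the common graph from conditional independences between exchangeable observations, assuming that the exchangeable process is faithful. Dhir et al. (2024) show that two given Bayesian causal models can coincide only if their priors factorize in both directions. Geiger & Heckerman (1997; 2002) characterize the Dirichlet and normal-Wishart priors by factorizations of this kind.

These results compare one direction against the other. In our problem both directions are present, with unknown proportions and unknown priors, and the collection generally satisfies the independences of neither. It is not enough to know that a prior cannot factorize in both directions, because two competing explanations of the collection differ by a *signed sum* of such priors.

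Mixtures of product measures are a separate line of research. Their components are typically identifiable with three independent blocks, but not with two (Hall & Zhou, 2003; Allman et al., 2009). Kanamori et al. (2026) use several mixtures with shared components, and Vandermeulen (2026) recovers low-rank measures from projections. We have one mixture and two blocks, and the blocks themselves change with the label. Mixtures of graphs as in Saeed et al. (2020) pool individual observations, whereas we mix over distributions.

### 1.2 Our Contribution

We prove that the labels are determined by the unlabeled Mother distribution (Theorem 1). We then give a Bayes consistent rule that uses no labels and no simulator (Theorem 2), learning rates for fitted simulators (Theorem 3), and counterexamples that delimit the theory (Theorem 4). Theorem 5 recovers the posterior over causal graphs, including orientations inside Markov equivalence classes.

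The main tool is a linear independence theorem for finite sums of product measures in different coordinate systems (Lemma 2). It is in the spirit of the Darmois–Skitovich theorem (Kagan et al., 1973), and its proof uses classical exponential tilting.

Section 2 defines the model, Section 3 treats two variables, and Section 4 treats many. Section 5 gives examples. Table 1 collects the notation.

| Symbol | Meaning |
|---|---|
| $\mathcal P$, $\mathcal L$ | Joint densities and labels |
| $c_l(p)$, $K_l(p)$ | Cause density and mechanism of $p$ under label $l$ |
| $M$, $M_l$, $\bar M$ | Mother distribution, its part with label $l$, and its unlabeled marginal |
| $\lvert N\rvert$, $\lVert N\rVert$ | Variation of a signed measure $N$, and its total mass |
| $S_i$, $P_{S_i}$ | Sample of size $n_i$, and its empirical distribution |
| $\mu_k$ | Kernel mean embedding |
| $R_m$, $R_m^*$ | Risk and Bayes risk on test samples of size $m$ |

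*Table 1. Notation.*

## 2. Mother Distributions with Independent Mechanisms

Let $\mathcal X$ and $\mathcal Y$ be compact subsets of Euclidean spaces, possibly finite, each with at least two points. Give each a reference probability measure of full support, and let $\nu$ be the product measure on $\mathcal Z=\mathcal X\times\mathcal Y$. Let $\mathcal P$ be the set of continuous, strictly positive densities on $\mathcal Z$, with metric $\rho(p,p')=\|\log p-\log p'\|_\infty$.

The labels are $\mathcal L=\{+1,-1\}$, standing for $X\to Y$ and $X\leftarrow Y$. Each label splits a density into a cause and a mechanism:
$$
(c_{+1},K_{+1})=(p_X,\,p_{Y|X}),\qquad (c_{-1},K_{-1})=(p_Y,\,p_{X|Y}).
$$
A Mother distribution is a probability measure $M$ on $\mathcal P\times\mathcal L$. Write $M_l=M(\cdot\times\{l\})$ and $\bar M=\sum_lM_l$.

We say that $M$ has *independent mechanisms with at most $r$ domains* if, for each $l$, in the coordinates $(c_l,K_l)$,
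$$
M_l=\sum_{s=1}^r w_{l,s}\,F_{l,s}\otimes H_{l,s}. \tag{1}
$$
Here $w_{l,s}\ge0$, each $F_{l,s}$ is a prior over causes, and each $H_{l,s}$ is a prior over mechanisms. The case $r=1$ is the usual postulate. Larger $r$ allows, say, medical and economic pairs to have different kinds of causes and mechanisms. Unless stated otherwise, $r$ is finite.

We call $\bar M$ *regular* if $p\sim\bar M$ satisfies the following conditions.

* **(R1) Dependence.** Almost surely, $p\ne p_Xp_Y$.
* **(R2) Variability.** For every continuous $f\not\equiv0$, almost surely $\int f\,p_X\neq0$. The same holds for $p_Y$.
* **(R3) Moments.** For all $x,x'$ and $t>0$, $\mathbb E[(p_X(x)/p_X(x'))^t]<\infty$. The same holds for $p_Y$.

Condition (R2) says that no expectation of a nonconstant continuous function of one variable takes a fixed value with positive probability. None of the conditions mentions the labels.

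Let $Q_mM$ be the law of $(S,l)$ when $(p,l)\sim M$ and $S\sim p^{\otimes m}$. A classifier $h:\mathcal Z^m\to\mathcal L$ has risk $R_m(h)=\Pr(h(S)\neq l)$, with minimum $R_m^*$. If $h'$ is the Bayes classifier of another Mother distribution $M'$, then comparing the risks under $M$ and $M'$ gives
$$
R_m(h')-R_m^*\le\|Q_mM-Q_mM'\|\le\|M-M'\|. \tag{2}
$$

Finally, $k(z,z')=\exp(-\gamma\|z-z'\|^2)$ denotes a Gaussian kernel, $\mathcal H_k$ its reproducing kernel Hilbert space, and $\mu_k(P)=\int k(z,\cdot)\,dP(z)$ the mean embedding.

## 3. A Theory of Causal Inference from Unlabeled Pairs

We work in the following setup.

1. The Mother distribution $M$ has independent mechanisms, and $\bar M$ is regular.
2. The pairs $(p_i,l_i)$, $i\le n$, are drawn independently from $M$.
3. The learner sees only the samples $S_i\sim p_i^{\otimes n_i}$. It sees neither labels nor domains.

### 3.1 The Unlabeled Distribution Determines the Labels

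Fix a point $(x_0,y_0)$. The *odds ratio* of $p$ is
$$
\kappa_p(x,y)=\frac{p(x,y)\,p(x_0,y_0)}{p(x,y_0)\,p(x_0,y)}.
$$
It can be computed from either conditional of $p$, and it is identically $1$ exactly when $X$ and $Y$ are independent.

**Theorem 1.** *Let $M$ and $M'$ have independent mechanisms, and let $\bar M$ be regular. If $\bar M'=\bar M$, then $M'=M$.*

*Moreover, fix finitely many cause priors satisfying (R2) and (R3), and a set $\mathcal O\not\ni1$ of odds ratios that is compact in the uniform norm. There is a constant $C$ such that*
$$
\|M-M'\|\le C\,\|\bar M-\bar M'\| \tag{3}
$$
*for all $M,M'$ of the form (1) that use these cause priors and have odds ratios in $\mathcal O$, whatever their weights and mechanism priors.*

*Proof.* See Section B.2. ∎

Thus any model with independent mechanisms that reproduces the unlabeled distribution also has the correct posterior $M(l\mid p)$. Its number of domains need not be correct. Together, (2) and (3) bound the excess risk of its classifier by a distance between unlabeled distributions.

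The idea of the proof comes from Bayes' rule:
$$
\underbrace{\log\frac{p(x\mid y_0)}{p(x_0\mid y_0)}}_{A}
=\underbrace{\log\frac{p_X(x)}{p_X(x_0)}}_{U}
+\underbrace{\log\frac{p(y_0\mid x)}{p(y_0\mid x_0)}}_{\Phi}. \tag{4}
$$
Reweight a measure on $\mathcal P$ by $e^{\lambda A}$, with $\lambda$ large. In the coordinates of $X\to Y$, this reweights the mechanism by $e^{\lambda\Phi}$, which forces $\Phi$ close to a few values. In the coordinates of $X\leftarrow Y$, the weight depends on the mechanism alone. The cause then remains as random as before, and it keeps $\Phi$ spread out. No nonzero measure can behave in both ways. The proof makes this argument survive the cancellations in signed sums.

### 3.2 From Identification to Learning

Theorem 1 suggests choosing all the orientations at once, so that causes and mechanisms look independent across the collection. Given an upper bound $r$ on the number of domains, we proceed in three steps.

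First, estimate each density by
$$
\hat p_i(z)\ \propto\ \frac{\mu_{k_i}(P_{S_i})(z)}{\mu_{k_i}(\nu)(z)},
$$
where $k_i$ is the Gaussian kernel with $\gamma_i=\log n_i/(4\operatorname{diam}(\mathcal Z)^2)$.

Second, consider all assignments $a:\{1,\dots,n\}\to\mathcal L\times\{1,\dots,r\}$. Choose $\hat a$ to minimize
$$
J(a)=\sum_{l,s}\Bigl(\frac{|a^{-1}(l,s)|}{n}\Bigr)^4\,
\mathrm{HSIC}\Bigl(\bigl\{(c_l(\hat p_i),K_l(\hat p_i))\bigr\}_{i:\,a(i)=(l,s)}\Bigr). \tag{5}
$$
Here HSIC (Gretton et al., 2005) is the squared distance between the embeddings of an empirical joint distribution and of the product of its marginals. We use the kernel $\exp(-\|u-v\|_{L_2}^2/2)$ on both factors, and empty groups contribute zero. Let $\hat l_i$ be the label in $\hat a(i)$.

Third, classify a new sample $S$ by
$$
\hat h(S)=\operatorname{sign}\sum_{i=1}^n\hat l_i\prod_{z\in S}\hat p_i(z).
$$

**Theorem 2.** *Let $M$ have independent mechanisms with at most $r$ domains, and let $\bar M$ be regular. As $n\to\infty$ and $\min_in_i\to\infty$, at any relative speed, the following hold in probability.*

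*(a) The measure $\hat M_n=\frac1n\sum_i\delta_{(\hat p_i,\hat l_i)}$ converges weakly to $M$.*

*(b) For every $m$, $R_m(\hat h)\to R_m^*$.*

*(c) If $l$ is a function of $p$ under $M$, then $\frac1n\sum_i\mathbb 1\{\hat l_i\neq l_i\}\to0$.*

*(d) Let $\mathcal F_k$ be a class of uniformly Lipschitz functionals on $\mathcal H_k$. Let $\varphi$ be a Lipschitz cost such that $\varphi(\pm f)$ is bounded uniformly over $f\in\mathcal F_k$. Then*
$$
\sup_{f\in\mathcal F_k}\Bigl|\frac1n\sum_{i}\varphi\bigl(-\hat l_if(\mu_k(P_{S_i}))\bigr)-\mathbb E_M\,\varphi\bigl(-lf(\mu_k(p))\bigr)\Bigr|\to0 .
$$

*Proof.* See Section B.3. ∎

The hypothesis of (c) is what Lopez-Paz et al. (2015) call identifiability. In that case the rule finds almost all the labels, without being told what makes them identifiable. Part (d) shows that their empirical risk minimizer remains consistent when every true label is replaced by $\hat l_i$.

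### 3.3 Learning Rates for Fitted Simulators

We now justify a version of the practice of tuning a simulator on unlabeled data. Let $\Theta$ be a compact convex subset of a Euclidean space. A *smooth simulator* is a family $M_\theta$ of the form (1), defined on a neighborhood of $\Theta$, with these properties:

1. Each weight is either identically zero, or positive and continuously differentiable in $\theta$.
2. Each prior has a density with respect to a fixed measure, and its square root is continuously differentiable in $L_2$.
3. The map $\theta\mapsto M_\theta$ is injective on $\Theta$, and its derivative in total variation is injective at every point of $\Theta$.

The last property concerns the *labeled* family. It only excludes redundant parameters.

For a signed measure $N$ on $\mathcal P$, and samples $S_i=\{z_{ij}\}_j$, define
$$
e_m(N)=\int\mu_k(p)^{\otimes m}\,dN(p),\qquad
\hat e_m=\frac1n\sum_{i=1}^nk(z_{i1},\cdot)\otimes\dots\otimes k(z_{im},\cdot).
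$$

**Theorem 3.** *Consider a smooth simulator with every $\bar M_\theta$ regular. There are constants $m_0$ and $C$ with the following property. Suppose that $M=M_\theta$ for some $\theta\in\Theta$, and that all $n_i\ge m_0$. Let $\hat\theta$ minimize $\|\hat e_{m_0}-e_{m_0}(\bar M_{\theta'})\|$ over $\theta'\in\Theta$, and let $h_m$ be the Bayes classifier of $M_{\hat\theta}$. Then, with probability at least $1-\delta$,*
$$
\sup_m\bigl(R_m(h_m)-R_m^*\bigr)\le\|M_{\hat\theta}-M\|\le C\,\frac{1+\sqrt{\log(1/\delta)}}{\sqrt n}.
$$

*Proof.* See Section B.4. ∎

This is the order in $n$ of the supervised bound of Lopez-Paz et al. (2015). For a well-specified simulator it requires no labels, and the samples need not grow.

### 3.4 Necessity of the Assumptions

Call $M$ and $M'$ *opposite* if $l=+1$ almost surely under $M$, and $l=-1$ almost surely under $M'$. Both have Bayes risk zero. If they generate the same unlabeled data, then every learner errs with probability at least $1/2$ under one of them.

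**Theorem 4.** *Let $\mathcal X=\mathcal Y=\{0,1\}$.*

*(a) If any one of (R1)–(R3) is omitted, there are opposite $M,M'$, each with one domain, such that $\bar M=\bar M'$ satisfies the other two. In the case of (R3), the moments can be finite up to any prescribed order.*

*(b) If countably many domains are allowed, there are opposite $M,M'$ with the same regular unlabeled marginal.*

*(c) For every $m$, there are opposite $M,M'$, each with one domain and a regular unlabeled marginal, whose unlabeled samples of size $m$ have the same law.*

*Proof.* See Section B.5. ∎

By (c), the samples in Theorem 2 must grow, and its convergence cannot be uniform over all regular Mother distributions.

## 4. Extensions to Multivariate Causal Inference

Now let each sample contain $d\ge2$ variables, and let $\mathcal L$ be a set of directed acyclic graphs (DAGs). Each $Z_j$ takes values in a closed subset of a Euclidean space, with a $\sigma$-finite reference measure of full support. In particular, the variables may be unbounded.

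For each $G\in\mathcal L$ and each vertex $j$, fix a set $\mathcal K_{G,j}$ of conditional densities $K_j(z_j\mid z_{\mathrm{pa}_G(j)})$. We require these to be positive, continuous and uniformly bounded, and the set to be compact under locally uniform convergence. Let $\mathcal P_G$ be the set of products $\prod_jK_j$, and let $\mathcal P=\bigcup_G\mathcal P_G$. We assume that total effects do not vanish:

* **(T)** For every $p\in\mathcal P_G$ and every proper descendant $i$ of $j$ in $G$, the law of $Z_i$ under $\mathrm{do}(Z_j=z_j)$ is not the same for all $z_j$.

A signed measure $F$ on $\mathcal K_{G,j}$ is *diffuse* if, for every parent value $u$ and every bounded continuous $f\not\equiv0$, we have $\int f\,K_j(\cdot\mid u)\ne0$ for $|F|$-almost every $K_j$.

A Mother distribution is *admissible* if every $M_G$ is a finite weighted sum of products $\bigotimes_jF_j$ of diffuse priors, and $M_G$-almost every $p$ is faithful to $G$. This is the ordinary faithfulness of a single distribution, which reveals only the Markov equivalence class.

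**Theorem 5.**

*(a) If $M$ and $M'$ are admissible and $\bar M=\bar M'$, then $M=M'$.*

*(b) Theorem 3 holds for smooth simulators whose members are admissible.*

*(c) Let $M$ belong to a known, weakly compact family of admissible distributions. Let $\hat M$ minimize $\sum_{m\le\min_in_i}2^{-m}\|\hat e_m-e_m(\bar M')\|$ over the members $M'$. For every $m$, the risk of the Bayes classifier of $\hat M$ converges in probability to $R_m^*$ as $n$ and $\min_in_i$ tend to infinity.*

*Proof.* See Section B.6. ∎

The full posterior $M(G\mid p)$ is therefore determined by unlabeled data, although the graph changes from one sample to the next.

## 5. Examples

### 5.1 Gaussian Process Causes and Mechanisms

In a domain with $X\to Y$, let $p_X(x)\propto e^{W(x)}$ and $p(y\mid x)\propto e^{W'(x,y)}$. Here $W$ and $W'$ are independent Gaussian processes with full support in the spaces of continuous functions. Define domains with $X\leftarrow Y$ symmetrically. Means and covariances may vary freely between domains.

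Every finite mixture of such domains is regular (Section B.7), so Theorem 2 applies. Each direction that occurs has full support in $\mathcal P$, and the learner is not told that the priors are Gaussian.

### 5.2 Linear Gaussian Networks

Let $Z_j=b_j+\sum_{i\in\mathrm{pa}(j)}\beta_{ij}Z_i+\sigma_j\epsilon_j$, with standard Gaussian noises. Keep the $b_j$ in a compact interval, and the $\beta_{ij}$ and $\sigma_j$ in a compact subinterval of $(0,\infty)$. In each domain, draw the parameters of different vertices independently, from arbitrary densities.

Total effects are sums of positive path products, so (T) holds. Faithfulness holds almost surely (Spirtes et al., 2000). The Gaussian smoothing of a bounded continuous $f\not\equiv0$ is analytic and not identically zero, so the random intercept makes each prior diffuse. Hence Theorem 5 applies to the standard example in which a single distribution does not identify its graph.

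## 6. Future Work

Three problems remain open. First, minimizing (5) is a combinatorial search, and the constants in Theorems 1 and 3 come from compactness. We give neither an efficient algorithm nor explicit constants. Second, our labels exclude hidden confounding. Third, standardizing each sample violates (R2) and couples causes with mechanisms, so standardized data need a separate theory.

## A. Topological and Measurability Considerations

All signed measures are finite, and topological spaces carry their Borel $\sigma$-algebras. In Section 2, the logarithm identifies $\mathcal P$, the causes, and the mechanisms with closed sets of continuous functions. These spaces are therefore Polish, and $p\mapsto(c_l,K_l)$ is a homeomorphism onto a product. In Section 4, $\mathcal P$ is compact and metrizable, and convergence in $\mathcal P$ implies convergence in $L_1$ by Scheffé's lemma. We use three facts.

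**(F1)** On a Polish space, empirical measures of independent draws converge weakly to their common law. Weak convergence implies tightness and the convergence of product measures. It is also uniform over uniformly bounded, equicontinuous classes of functions (Dudley, 2002, Chapter 11).

**(F2)** The mean embedding of the Gaussian kernel on a separable Hilbert space is injective on signed measures (Ziegel et al., 2022, Theorem 3.1). The same then holds on any Polish space that injects continuously into the Hilbert space, because such injections map Borel sets to Borel sets.

**(F3)** If $e_{m+1}(N)=0$, then $e_m(N)=0$. If $e_m(N)=0$ for all $m$, then $N=0$.

To see (F3), note that $e_m(N)$ is the Gaussian embedding of $\int p^{\otimes m}dN(p)$. By (F2), one vanishes exactly when the other does, and marginalizing gives the first claim. For the second, the products $\prod_j\int g_j\,p$ with bounded measurable $g_j$ form a multiplicative class containing $1$. Countably many of them separate the points of $\mathcal P$, so they generate its Borel $\sigma$-algebra. The monotone class theorem gives $N=0$.

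## B. Proofs

### B.1 Three Lemmas on Signed Measures

In this subsection, $|\cdot|$ on $\mathbb R^D$ is the maximum norm. The first lemma says that one bounded tilt concentrates all the measures in a finite-dimensional space.

**Lemma 1.** *For all $r,D\ge1$ and $B,\eta,\varepsilon>0$, there is $\Lambda<\infty$ with the following property. Let $\mathbb H$ be a space of signed measures of dimension at most $r$, on any measurable space. Let $\Phi$ be a measurable map into $\mathbb R^D$ with $|\Phi|\le B$. Then there are $\lambda\in[0,\Lambda]^D$, and a union $E$ of at most $(2r)^D$ cubes of side $\eta$, such that*
$$
\int_{\Phi\notin E}e^{\langle\lambda,\Phi\rangle}\,d|H|\le\varepsilon\int e^{\langle\lambda,\Phi\rangle}\,d|H|\qquad\text{for all }H\in\mathbb H .
$$

*Proof.* First let $D=1$. Adding a constant to $\Phi$ does not affect the claim, so assume $0\le\Phi<L\eta$ for a fixed integer $L$. Put $I_b=[b\eta,(b+1)\eta)$ for $0\le b<L$.

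Suppose that no $\Lambda$ works. For each $n$, take a pair $(\mathbb H_n,\Phi_n)$ for which $\Lambda=n$ fails. We may assume that all $\mathbb H_n$ have the same dimension $r'\le r$. An Auerbach basis gives a linear parametrization $v\mapsto H_v^n$ of $\mathbb H_n$ with $|v|\le\|H^n_v\|\le r|v|$. Define seminorms on $\mathbb R^{r'}$ by
$$
s_b^n(v)=|H_v^n|(\Phi_n\in I_b).
$$
They are uniformly Lipschitz. Along a subsequence, they therefore converge to seminorms $s_b$, with $|s_b^n(v)-s_b(v)|\le\xi_n|v|$ and $\xi_n\to0$.

Let $W_b=\{v:s_{b'}(v)=0\text{ for all }b'\ge b\}$, so that $W_b=\mathbb R^{r'}$ for $b\ge L$. These subspaces increase with $b$. Hence at most $2r$ indices $b$ satisfy $W_b\ne W_{b+2}$. Let $E$ be the union of the corresponding intervals.

For any other index $b$, the seminorm $s_b$ vanishes on the kernel of $\sum_{b'\ge b+2}s_{b'}$. In finite dimension, this implies $s_b\le C\sum_{b'\ge b+2}s_{b'}$, with one constant $C$ for all such $b$. Consequently,
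$$
s_b^n(v)\le C\sum_{b'\ge b+2}s_{b'}^n(v)+(CL+1)\,\xi_n\|H_v^n\|.
$$
For $\lambda\ge0$, put $T=\int e^{\lambda\Phi_n}d|H_v^n|$. Then $T\ge\|H_v^n\|$ and $T\ge e^{\lambda(b+2)\eta}\sum_{b'\ge b+2}s^n_{b'}(v)$. On $I_b$, the weight is at most $e^{\lambda(b+1)\eta}$. Summing over the intervals outside $E$ gives
$$
\int_{\Phi_n\notin E}e^{\lambda\Phi_n}d|H_v^n|\le L\bigl(Ce^{-\lambda\eta}+(CL+1)\,\xi_ne^{\lambda L\eta}\bigr)T .
$$
Choose $\lambda$ with $LCe^{-\lambda\eta}\le\varepsilon/2$, and then choose $n\ge\lambda$ large. The right side is at most $\varepsilon T$ for all $v$, which is a contradiction.

For $D>1$, we use induction. Write $\Phi=(\Phi',\Phi_D)$, and let $\Lambda_1$ be the one-dimensional constant for the error $\varepsilon/2$. Apply the lemma to $\Phi'$ with error $(\varepsilon/2)e^{-2\Lambda_1B}$, obtaining $\lambda'$ and $E'$. Then apply the one-dimensional case to $\Phi_D$ and the space $e^{\langle\lambda',\Phi'\rangle}\mathbb H$, obtaining $\lambda_D\le\Lambda_1$ and $E_D$. The second tilt multiplies the relative mass of $\{\Phi'\notin E'\}$ by at most $e^{2\Lambda_1B}$. So $\lambda=(\lambda',\lambda_D)$ and $E=E'\times E_D$ satisfy the claim. ∎

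Now let $\Omega$ be a measurable space, and let $\mathcal J$ be a finite set. For each $j\in\mathcal J$, let $\Omega_j\subseteq\Omega$ be a measurable subset identified with a product $\mathcal C_j\times\mathcal K_j$, whose points we write as $(c,K)$. Let $\mathbb F_j$ be a finite-dimensional space of signed measures on $\mathcal C_j$. Let $V_j$ consist of the finite sums $\sum_sF_s\otimes H_s$, with $F_s\in\mathbb F_j$ and arbitrary signed measures $H_s$ on $\mathcal K_j$. We regard these sums as measures on $\Omega$.

**Lemma 2.** *Suppose that, for each $i\in\mathcal J$, there are measurable maps $U_i,\Phi_i:\Omega\to\mathbb R^D$ with the following properties.*

*(i) On $\Omega_i$, the map $U_i$ depends only on $c$, while $\Phi_i$ is bounded and depends only on $K$. Also, $\int e^{t|U_i|}d|F|<\infty$ for all $t>0$ and $F\in\mathbb F_i$.*

*(ii) On $\Omega_j$ with $j\neq i$, the map $A_i=U_i+\Phi_i$ depends only on $K$.*

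*(iii) For $j\ne i$ and $F\in\mathbb F_j$,*
$$
\lim_{\eta\to0}\ \sup_{K\in\mathcal K_j,\ u\in\mathbb R^D}|F|\{c:|\Phi_i(c,K)-u|\le\eta\}=0 .
$$

*Then there is a constant $C$ such that $\sum_j\|N_j\|\le C\,\|\sum_jN_j\|$ for all $N_j\in V_j$.*

*Proof.* We may discard indices with $\mathbb F_j=\{0\}$.

**Slices.** Fix a basis $(F_s)$ of $\mathbb F_j$, and put $\bar F_j=\sum_s|F_s|$. Given $N=\sum_sF_s\otimes H_s$, put $\bar H=\sum_s|H_s|$, $f_s=dF_s/d\bar F_j$, and $h_s=dH_s/d\bar H$. Then $|N|$ has density $|\sum_sf_s(c)h_s(K)|$ with respect to $\bar F_j\otimes\bar H$. Define
$$
F^K=\sum_sh_s(K)F_s,\qquad H^c=\sum_sf_s(c)H_s .
$$
For $g\ge0$, Fubini's theorem gives
$$
\int g\,d|N|=\iint g\,d|H^c|\,d\bar F_j(c)=\iint g\,d|F^K|\,d\bar H(K). \tag{6}
$$
All norms on $\mathbb F_j$ are equivalent, so there is $C_0$ with $|F|\le C_0\|F\|\bar F_j$ for all $F\in\mathbb F_j$. Since $\int\|F^K\|\,d\bar H=\|N\|$, we obtain
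$$
\int g\,d|N|\le C_0\|N\|\,\sup_K\int g(c,K)\,d\bar F_j(c)\qquad(N\in V_j). \tag{7}
$$

We now use induction on $|\mathcal J|$, the case $|\mathcal J|=1$ being trivial. Fix $i$, and let $C'$ be the constant for $\mathcal J\setminus\{i\}$. Write $U,\Phi,A$ for $U_i,\Phi_i,A_i$. Let $r=\dim\mathbb F_i$, and let $B$ bound $|\Phi|$ on $\Omega_i$.

**Constants.** By (iii) and (7), there is $\eta>0$ such that
$$
|N|(\Phi\in E)\le\frac{\|N\|}{4C'}\qquad(N\in V_j,\ j\ne i) \tag{8}
$$
whenever $E$ is a union of at most $(2r)^D$ cubes of side $\eta$. Take $\Lambda$ from Lemma 1, with this $\eta$ and $\varepsilon=1/8$.

On $\Omega_i$ we have $|A|\le|U|+B$. By (i) and (7), there is $R_0$ with $|N|(|A|>R_0)\le\|N\|/2$ for all $N\in V_i$. Put $\alpha=e^{-D\Lambda R_0}/2$. For the same reason, there is $R$ with
$$
\int_{|A|>R}e^{D\Lambda|A|}\,d|N|\le\frac{\alpha}{8}\|N\|\qquad(N\in V_i). \tag{9}
$$
None of these constants depends on the measures $N_j$.

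**Tilting.** Let $N_j\in V_j$ be given, with $N_i=\sum_{s\le r}F_s\otimes H_s$. Apply Lemma 1 to $\Phi$ and the span of the $H_s$, obtaining $\lambda$ and $E$. By the choice of $R_0$,
$$
T:=\int e^{\langle\lambda,A\rangle}d|N_i|\ge\alpha\|N_i\|.
$$
Every slice $H^c$ lies in that span, and $e^{\langle\lambda,A\rangle}=e^{\langle\lambda,U(c)\rangle}e^{\langle\lambda,\Phi(K)\rangle}$ on $\Omega_i$. By (6), the set $\{\Phi\notin E\}$ thus contributes at most $T/8$ to $T$. By (9), so does $\{|A|>R\}$. With the bounded weight $w=e^{\langle\lambda,A\rangle}\mathbb 1\{|A|\le R\}$, we get
$$
|wN_i|(\Phi\in E)\ge\tfrac34T,\qquad\|wN_i\|\le T .
$$

**Comparison.** By (ii), $wN_j\in V_j$ for $j\neq i$. Put $\Delta=\|w\sum_jN_j\|$. The triangle inequality, (8), and the induction hypothesis give
$$
\begin{aligned}
\tfrac34T&\le\Delta+\sum_{j\ne i}|wN_j|(\Phi\in E)
\le\Delta+\frac1{4C'}\sum_{j\neq i}\|wN_j\|\\
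&\le\Delta+\tfrac14\Bigl\|\sum_{j\ne i}wN_j\Bigr\|
\le\Delta+\tfrac14(\Delta+T).
\end{aligned}
$$
Hence $T\le5\Delta/2$, and so
$$
\|N_i\|\le\frac{5e^{D\Lambda R}}{2\alpha}\Bigl\|\sum_jN_j\Bigr\|.
$$
Finally, $\sum_{j\ne i}\|N_j\|\le C'(\|\sum_jN_j\|+\|N_i\|)$, which completes the induction. ∎

The last lemma is used to verify (iii).

**Lemma 3.** *Let $\mathcal T$ be a compact metric space. Let $\Psi(c,\tau)\in\mathbb R^D$ be measurable in $c$ and continuous in $\tau\in\mathcal T$. Suppose that $|F|\{c:\Psi(c,\tau)=u\}=0$ for all $\tau$ and $u$. Then $\sup_{\tau,u}|F|\{c:|\Psi(c,\tau)-u|\le\eta\}\to0$ as $\eta\to0$.*

*Proof.* Otherwise, there are sets $B_n=\{c:|\Psi(c,\tau_n)-u_n|\le1/n\}$ of measure at least some $\varepsilon>0$. Pass to a subsequence with $\tau_n\to\tau$, and with either $u_n\to u$ or $|u_n|\to\infty$. The set $\limsup B_n$ has measure at least $\varepsilon$. But it lies in $\{c:\Psi(c,\tau)=u\}$ in the first case, and it is empty in the second. ∎

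### B.2 Theorem 1

Call a signed measure $F$ on causes *regular* if $|F|$ satisfies the conditions that (R2) and (R3) place on one marginal. Regular measures form a vector space. We prove a signed statement, which Theorem 3 will also need.

**Lemma 4.** *For $l=\pm1$, let $N_l$ be a finite sum of products $F\otimes H$ of signed measures in the coordinates $(c_l,K_l)$, with every $F$ regular. Suppose that $|N_l|(\kappa_p\equiv1)=0$. If $N_{+1}+N_{-1}=0$, then $N_{+1}=N_{-1}=0$.*

*Proof.* Let $\mathcal O\not\ni1$ be a compact set of odds ratios. Set $\Omega=\Omega_{+1}=\Omega_{-1}=\{p:\kappa_p\in\mathcal O\}$. Since $\kappa_p$ is a function of either mechanism, $\Omega$ is a product in both coordinate systems. Let $\mathbb F_l$ be the span of the measures $F$ appearing in $N_l$. The restriction of $N_l$ to $\Omega$ then lies in $V_l$. We verify the hypotheses of Lemma 2 for $i=+1$; the other case is symmetric.

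Every $\kappa\in\mathcal O$ has a nonconstant section $\kappa(x,\cdot)$, because $\kappa(\cdot,y_0)\equiv1$ and $\kappa\not\equiv1$. By compactness, there are points $x_1,\dots,x_D$ such that every $\kappa\in\mathcal O$ has a nonconstant section at one of them. Let $A,U,\Phi$ be the vectors defined by (4) at these points. Property (ii) is immediate.

Write $q=p_Y$. Let $a$ be the probability measure with density $p(\cdot\mid y_0)$, and put $g(y)=1/\int\kappa_p(x,y)\,da(x)$. Then
$$
p(x\mid y)=p(x\mid y_0)\,\kappa_p(x,y)\,g(y).
$$
Integrate against $q$ to obtain $p_X$, substitute in (4), and use $\kappa_p(x_0,\cdot)\equiv1$. The $b$-th coordinate of $\Phi$ is
$$
\Phi^{(b)}=-\log\frac{\int\kappa_p(x_b,y)\,g(y)\,q(y)\,dy}{\int g(y)\,q(y)\,dy}. \tag{10}
$$
Thus $|\Phi|\le\max_{\kappa\in\mathcal O}\|\log\kappa\|_\infty$. Together with (R3), this proves (i).

For (iii), view (10) as a function of $q$ and $\tau=(\kappa,a)$. Let $\tau$ range over $\mathcal O$ times the set of all probability measures on $\mathcal X$, which is weakly compact. By bounded convergence, the function is continuous in $\tau$. Given $\tau$, choose $b$ with $\kappa(x_b,\cdot)$ nonconstant. The equation $\Phi^{(b)}=u$ says that
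$$
\int\bigl(\kappa(x_b,y)-e^{-u}\bigr)g(y)\,q(y)\,dy=0 .
$$
The function multiplying $q$ is continuous and not identically zero. By (R2), the equation defines a null set for every measure in $\mathbb F_{-1}$. Lemma 3 now gives (iii).

By Lemma 2, both $N_l$ vanish on $\Omega$. The law of $\kappa_p$ under $|N_{+1}|+|N_{-1}|$ is inner regular and gives no mass to $1$. The sets $\mathcal O$ therefore exhaust its mass, and the lemma follows. ∎

To prove the theorem, suppose that $\bar M=\bar M'$. Each term of (1), for either $M$ or $M'$, is dominated by $\bar M$. So every cause prior with positive weight is regular, and no term charges $\{\kappa_p\equiv1\}$. Lemma 4, applied to $N_l=M_l-M'_l$, gives $M=M'$.

Inequality (3) is Lemma 2 on the same space $\Omega$, with $\mathbb F_l$ spanned by the fixed cause priors. ∎

### B.3 Theorem 2

**Density estimates.** Fix $p$, and let $S\sim p^{\otimes m}$. Let $k$ have $\gamma=\log m/(4\operatorname{diam}(\mathcal Z)^2)$, so that $\mu_k(\nu)\ge m^{-1/4}$. We have
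$$
\mathbb E\|\mu_k(P_S)-\mu_k(p)\|_\infty\le\mathbb E\|\mu_k(P_S)-\mu_k(p)\|_{\mathcal H_k}\le m^{-1/2}.
$$
The ratio $\mu_k(p)(z)/\mu_k(\nu)(z)$ is a weighted average of $p$. Its weight outside the ball $B(z,\eta)$ is at most $e^{-3\gamma\eta^2/4}/\inf_{z'}\nu(B(z',\eta/2))$, and the infimum is positive by compactness and full support. So this ratio converges uniformly to $p$.

Since $p$ is bounded below, $\rho(\hat p,p)\to0$ in probability. Dominated convergence over $p\sim\bar M$ gives
$$
\max_i\mathbb E\min\{1,\rho(\hat p_i,p_i)\}\to0. \tag{11}
$$

**The criterion.** Let $\Pi$ be a probability measure on $\mathcal P\times\mathcal L\times\{1,\dots,r\}$. Let $\Pi_{l,s}$ be its part with index $(l,s)$, and let $\Pi^c_{l,s}$ and $\Pi^K_{l,s}$ be the marginals of this part in the coordinates $(c_l,K_l)$. Define $J(\Pi)$ as the sum over $(l,s)$ of the squared embedding norms of
$$
\|\Pi_{l,s}\|\,\Pi_{l,s}-\Pi_{l,s}^c\otimes\Pi_{l,s}^K .
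$$
On the empirical measure of the $(\hat p_i,a(i))$, this equals (5). It is the integral of a bounded continuous function against $\Pi^{\otimes4}$, so it is weakly continuous. By (F2), it vanishes exactly when every $\Pi_{l,s}$ is a multiple of a product measure.

**Parts (a) and (c).** Let $a^*(i)$ be the true label and domain of sample $i$. By (F1) and (11), the empirical measure of the $(\hat p_i,a^*(i))$ converges in probability to the law of $(p,a^*)$. Every subsequence has a further subsequence along which this holds almost surely. It suffices to argue along the latter, at a fixed outcome.

By (1), $J(a^*)\to0$, and therefore $J(\hat a)\to0$. The empirical measures of the triples $(\hat p_i,a^*(i),\hat a(i))$ are tight, since the last two coordinates take finitely many values. Let $(p,a^*,\hat a)$ follow any of their limit laws, and let $l$ and $\hat l$ be the labels in $a^*$ and $\hat a$.

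The criterion vanishes at the law of $(p,\hat a)$. Hence the law of $(p,\hat l)$ has independent mechanisms, and its unlabeled marginal is $\bar M$. By Theorem 1, it equals $M$. This proves (a).

If $l$ is a function of $p$ under $M$, then $\hat l=l$ almost surely under every limit law. The indicator of $\{\hat l\ne l\}$ is continuous, which proves (c).

**Parts (b) and (d).** We have $\|p-p'\|_1\le2\rho(p,p')$. So, for measurable $|g|\le1$, the functions $p\mapsto\int g\,p^{\otimes m}$ are bounded by $1$ and are $2m$-Lipschitz. By (a) and (F1), $\|Q_m\hat M_n-Q_mM\|\to0$. Since $\hat h$ is the Bayes classifier of $\hat M_n$, part (b) follows from (2).

Similarly, $\|\mu_k(p)-\mu_k(p')\|\le2\rho(p,p')$. The losses in (d) are thus uniformly bounded and uniformly Lipschitz in $p$. Their means under $\hat M_n$ converge uniformly to their means under $M$. Replacing $\mu_k(\hat p_i)$ by $\mu_k(P_{S_i})$ costs at most a constant times
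$$
\frac1n\sum_i\bigl(\|\hat p_i-p_i\|_1+\|\mu_k(p_i)-\mu_k(P_{S_i})\|\bigr),
$$
whose expectation tends to zero. ∎

### B.4 Theorem 3

Squaring is a smooth map from $L_2$ to $L_1$, so $\theta\mapsto M_\theta$ is continuously differentiable in total variation. Fix $\theta\in\Theta$ and a unit vector $v$, and denote derivatives along $v$ by dots. Omitting the indices on each term,
$$
\dot M_l=\sum_s\bigl(\dot w\,F\otimes H+w\,\dot F\otimes H+w\,F\otimes\dot H\bigr).
$$
If $F$ has density $\phi^2$, then $\dot F$ has density $2\phi\dot\phi$. So $\dot F$ has a square-integrable density with respect to $F$, and it is regular by the Cauchy–Schwarz inequality. Likewise $\dot H\ll H$, so $\dot M\ll M_\theta$. Since $\dot M\neq0$, Lemma 4 shows that $\partial_v\bar M_\theta\ne0$.

By (F3), the compact sets $\{(\theta,v):e_m(\partial_v\bar M_\theta)=0\}$ decrease with $m$ and have empty intersection. They are therefore empty from some $m_1$ on. Since the derivative is uniformly continuous and $\Theta$ is convex, there is $\eta>0$ such that $e_{m_1}(\bar M_\theta)\ne e_{m_1}(\bar M_{\theta'})$ whenever $0<|\theta-\theta'|<\eta$.

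Next, consider the compact sets
$$
\{(\theta,\theta'):|\theta-\theta'|\ge\eta,\ e_m(\bar M_\theta)=e_m(\bar M_{\theta'})\}.
$$
They decrease with $m$, and their intersection is empty by (F3) and Theorem 1. Choose $m_0\ge m_1$ for which the set is empty.

The map $\theta\mapsto e_{m_0}(\bar M_\theta)$ is now injective, and its derivative is continuous and everywhere injective. Its difference quotients are bounded below: near the diagonal by the derivative, and elsewhere by compactness. Since $\theta\mapsto M_\theta$ is Lipschitz on $\Theta$, there is $C_1$ with
$$
\|M_\theta-M_{\theta'}\|\le C_1\|e_{m_0}(\bar M_\theta)-e_{m_0}(\bar M_{\theta'})\|\qquad(\theta,\theta'\in\Theta).
$$

What remains is the usual argument for minimum distance estimators (Briol et al., 2019). The vector $\hat e_{m_0}$ is an average of $n$ independent unit vectors with mean $e_{m_0}(\bar M)$. Its error has expected norm at most $n^{-1/2}$, and that norm has bounded differences $2/n$. By McDiarmid's inequality, with probability at least $1-\delta$,
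$$
\|\hat e_{m_0}-e_{m_0}(\bar M)\|\le\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt n}.
$$
By the definition of $\hat\theta$, the norm $\|e_{m_0}(\bar M_{\hat\theta})-e_{m_0}(\bar M)\|$ is at most twice this bound. Inequality (2) completes the proof. ∎

### B.5 Theorem 4

Identify $p$ with a positive $2\times2$ probability table. In either direction, the cause ranges over $(0,1)$ and the mechanism over $(0,1)^2$.

**(a)** It suffices to exhibit laws $\bar M$ that are products in both coordinate systems.

Without (R1), take $p=p_Xp_Y$, with the two success probabilities independent and uniform on $[1/3,2/3]$. Without (R2), take a point mass at a dependent table.

Without (R3), take the Dirichlet law with all four parameters equal to $\alpha$. It factorizes in both directions (Geiger & Heckerman, 1997). The cause is $\mathrm{Beta}(2\alpha,2\alpha)$, and the mechanism consists of two independent $\mathrm{Beta}(\alpha,\alpha)$ variables. The moments in (R3) are finite for $t<2\alpha$.

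**(b)** Let $\bar M$ have a continuous Lebesgue density with compact support in the open simplex. Then $\bar M$ is regular. In either coordinate system, its density is the increasing limit of its lower dyadic step approximations. The successive differences express it as a countable nonnegative combination of indicators of boxes. Each box gives a product measure.

**(c)** The law of a sample of size $m$ depends on the two priors only through their moments of degrees $1$ to $m$. Start from the Dirichlet law in (a), and consider either of its two factors.

Let $\Gamma$ be the convex set of such moment vectors for all laws on the closed cube. The vector of our factor is interior to $\Gamma$. Otherwise, a supporting hyperplane would give a nonzero, nonnegative polynomial with mean zero, contradicting full support.

The moment vectors of absolutely continuous laws with compact support in the open cube form a dense convex subset of $\Gamma$. Such a subset contains the interior of $\Gamma$. We can therefore replace each factor by one of these laws without changing its moments. Their product is regular. Doing this once in each direction gives $M$ and $M'$. ∎

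### B.6 Theorem 5

Again we prove a signed statement.

**Lemma 5.** *For each $G$ in a set $\mathcal G\subseteq\mathcal L$, let $N_G$ be a finite sum of products of diffuse signed measures on the sets $\mathcal K_{G,j}$. Suppose that $|N_G|$-almost every $p$ is faithful to $G$. If $\sum_GN_G=0$, then every $N_G$ is zero.*

*Proof.* No density is faithful to two graphs with different d-separations. We may thus assume that all the graphs in $\mathcal G$ are Markov equivalent, so that they also share a skeleton. We use induction on $|\mathcal G|$, and assume $|\mathcal G|\ge2$.

**Grouping the graphs.** We group the graphs by a root vertex, a device familiar from the counting of equivalence classes (He et al., 2015). Let $I$ be a maximal vertex set, possibly empty, that is closed under taking parents in every $G\in\mathcal G$, and on which all these graphs agree. Since the graphs differ, $I$ omits some vertex. Call $j\notin I$ a *root* of $G$ if $\mathrm{pa}_G(j)\subseteq I$.

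The parents of a root are exactly its neighbors in $I$, which do not depend on $G$. By the maximality of $I$, no vertex is a root of all the graphs. Moreover, $I$ contains the parents of a root $j$ and none of its descendants. The local Markov property gives:

$(*)$ If $j$ is a root of $G$, and $i\notin I\cup\{j\}$ is d-connected to $j$ given $I$, then $i$ is a descendant of $j$ in $G$.

Fix $G_0\in\mathcal G$ and a root $v_0$ of $G_0$. In each $G$, start at $v_0$ and follow parents outside $I$ until reaching a root $j(G)$. Either $j(G)=v_0$, or the two are d-connected given $I$. By Markov equivalence and $(*)$, each $j(G)$ is $v_0$ or one of its descendants in $G_0$.

Let $\mathcal J=\{j(G):G\in\mathcal G\}$ and $\mathcal G_j=\{G:j(G)=j\}$. Any two vertices of $\mathcal J$ are joined in $G_0$ by a path that has no collider and avoids $I$. They are therefore d-connected given $I$ in every graph. By $(*)$,
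$$
i\text{ is a descendant of }j\text{ in }G\qquad\text{whenever }G\in\mathcal G_j\text{ and }i\in\mathcal J\setminus\{j\}. \tag{12}
$$
Each $\mathcal G_j$ is a proper subset of $\mathcal G$. By induction, it suffices to show that each $N_j=\sum_{G\in\mathcal G_j}N_G$ vanishes. We do so with Lemma 2.

**Coordinates.** Let $\mathcal C_j=\bigcup_{G\in\mathcal G_j}\mathcal K_{G,j}$. Let $\mathcal K_j$ be the set of products $K=\prod_{v\ne j}K_v$, where $K_v\in\mathcal K_{G,v}$ for some common $G\in\mathcal G_j$. Both sets are compact. The map $(c,K)\mapsto p=cK$ is continuous. It is injective, because $c$ is the continuous version of $p(z_j\mid z_I)$. Let $\Omega_j$ be its image, and let $\Omega=\bigcup_j\Omega_j$. Then $N_j\in V_j$, where $\mathbb F_j$ is spanned by the diffuse factors of vertex $j$ appearing in $N_j$.

Let $p=cK\in\Omega_j$ and $i\in\mathcal J\setminus\{j\}$. Take a topological order of $G$ that begins with $I$ and $j$, and let $I'$ be the set of vertices strictly between $j$ and $i$. Then $p(z_i\mid z_j,z_I)$ has the version
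$$
h_K(z_i\mid z_j,z_I)=\int K_i(z_i\mid z_{\mathrm{pa}(i)})\prod_{v\in I'}K_v(z_v\mid z_{\mathrm{pa}(v)})\,dz_{I'}.
$$
This function is positive and uniformly bounded, and it does not involve $c$. By Scheffé's lemma, it is jointly continuous in its arguments and in the mechanisms. Continuous versions are unique, so it depends only on $K$, and by compactness it does so continuously. Furthermore,
$$
p(z_i\mid z_I)=\int h_K(z_i\mid z_j,z_I)\,c(z_j\mid z_I)\,dz_j. \tag{13}
$$
In particular, $p(z_i\mid z_I)$ has a unique continuous version for every $p\in\Omega$.

**Hypotheses of Lemma 2.** Fix $i\in\mathcal J$. For points $z,z'$ that differ only in coordinate $i$, define
$$
A=\log\frac{p(z)}{p(z')},\qquad U=\log\frac{p(z_i\mid z_I)}{p(z_i'\mid z_I)},\qquad\Phi=A-U .
$$
On $\Omega_i$, the map $U$ depends only on $c$, and $\Phi=\log(K(z)/K(z'))$. Both are bounded, by compactness. On $\Omega_j$ with $j\ne i$, the factor $c$ does not involve $z_i$, so $A=\log(K(z)/K(z'))$. Thus (i) and (ii) hold for the vectors formed from any finite list of pairs $(z,z')$.

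Let $j\neq i$ and $K\in\mathcal K_j$. Under $\mathrm{do}(Z_j=z_j)$, the density of $Z_i$ is $\int h_K(z_i\mid z_j,z_I)\,p(z_I)\,dz_I$. By (12) and (T), the function $h_K$ must depend on $z_j$ at some $z_I$. Proportional probability densities are equal, so there are $z_i,z_i'$ for which
$$
z_j\mapsto\frac{h_K(z_i\mid z_j,z_I)}{h_K(z_i'\mid z_j,z_I)}
$$
is nonconstant. This condition is open in $K$. By compactness, one finite list of pairs serves all $K\in\mathcal K_j$ and all $j\ne i$.

Fix $K$, and take a pair from the list that serves it. Since $A$ is then constant, fixing $\Phi$ fixes $U$ at some value $u$. By (13), this means that
$$
\int\bigl(h_K(z_i\mid z_j,z_I)-e^uh_K(z_i'\mid z_j,z_I)\bigr)\,c(z_j\mid z_I)\,dz_j=0 .
$$
The function in parentheses is bounded, continuous, and not identically zero. So the equation defines a null set for every diffuse measure. Lemma 3, with $\mathcal T=\mathcal K_j$, gives (iii). Lemma 2 now yields $N_j=0$ for all $j$. ∎

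Part (a) follows by taking $N_G=M_G-M'_G$.

For (b), the derivative of a diffuse prior is absolutely continuous with respect to that prior, and hence diffuse. Also $\dot M\ll M_\theta$. The proof in Section B.4 therefore applies, with Lemma 5 and part (a) in place of Lemma 4 and Theorem 1.

For (c), put $\Delta(M')=\sum_{m\ge1}2^{-m}\|e_m(\bar M'-\bar M)\|$. This function is weakly continuous. By (F3) and (a), its only zero in the family is $M$. The definition of $\hat M$, together with $\mathbb E\|\hat e_m-e_m(\bar M)\|\le n^{-1/2}$, gives
$$
\mathbb E\,\Delta(\hat M)\le2n^{-1/2}+2^{1-\min_in_i}.
$$
Since the family is compact, $\hat M\to M$ weakly in probability. The functions $p\mapsto\int g\,p^{\otimes m}$ with $|g|\le1$ are equicontinuous on $\mathcal P$, so (F1) and (2) finish the proof. ∎

### B.7 Regularity of the Example in Section 5.1

Regularity is preserved by finite mixtures, so consider one domain with $X\to Y$.

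For $x\ne x_0$ and $y\ne y_0$, the value $\log\kappa_p(x,y)$ is a nonzero continuous linear functional of $W'$. It is thus a nondegenerate Gaussian variable, which gives (R1).

The logarithms of the ratios in (R3) are bounded by $2\|W\|_\infty$ for $X$, and by $2\|W'\|_\infty$ for $Y$. Both have all exponential moments, by Fernique's theorem.

For (R2), constant functions are trivial, so let $f$ be nonconstant. Let $\Psi(W,W')$ be either $\mathbb E_pf(X)$ or $\mathbb E_pf(Y)$. This functional is continuously differentiable. In the first case, its derivative along $W+tf$ is $\operatorname{Var}_pf(X)>0$. In the second, its derivative along $W'+tf$ is $\mathbb E_p\operatorname{Var}_p(f(Y)\mid X)>0$. So its derivative never vanishes.

By full support, there is a dense sequence $(g_b)$ of Cameron–Martin directions. The sets $\{\Psi=0,\ \partial_{g_b}\Psi\ne0\}$ cover $\{\Psi=0\}$. The $b$-th set meets every line parallel to $g_b$ in a countable set, and the conditional laws on these lines are nondegenerate Gaussians. Each set is therefore null, which gives (R2). ∎
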